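# Tight Time–Space Trade-offs for Cancellation-Free Weighted Model Integration on Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Search-based model integration solves weighted model integration (WMI) on balanced tree primal graphs in quasi-polynomial time with little memory. Message passing has a better time bound but stores quasi-polynomially many pieces. We determine the optimal trade-off between time and memory for *cancellation-free programs*. These take constant literal weights as inputs, add and multiply using arbitrary real constants, and never produce a monomial that is absent from the answer. For tree theories with $N$ literals and height $h\le\log^2N$, the worst-case number of operations with $N^\sigma$ registers is

$$N^{\Theta\left(h\,\cdot\,\min\{h/\sigma,\ \log N/\log\log N\}\right)}$$

for every $\sigma$ between an absolute constant and $h$. The lower bound uses no complexity assumption. It also shows that, in this model and in polynomial space, the exponent of Zeng and Van den Broeck (primal height times pseudo tree height) cannot be lowered by any constant factor. Two new integration schemes give the matching upper bounds.

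## 1 INTRODUCTION

Weighted model integration (WMI) expresses probabilistic inference under logical and arithmetic constraints as an integral over the models of an SMT formula (Belle et al., 2015). Zeng and Van den Broeck (2019) brought And/Or search to this problem. Their algorithm, SMI, evaluates each real variable at finitely many points and interpolates. Consider a theory with $n$ variables and $m$ literals whose primal graph is a tree of height $h_p$. Given a pseudo tree of height $h_t$ with $l$ leaves, they bound the search space by

$$O\big(l\cdot(n^3m^{h_p})^{h_t}\big).\tag{1}$$

For balanced trees with $N$ literals, this is $2^{O(\log^3N)}$.

Message passing later reduced the time to $m^{O(h_p)}$ by storing whole piecewise polynomial messages (Zeng et al., 2020a). On a discrete tree, a message is no larger than the input. Here it can be superpolynomially larger. This raises the question of whether the product $h_ph_t$ in (1) is the price of using little memory.

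We answer this question for cancellation-free programs, defined in Section 2. They take constant literal weights as inputs, and we count their arithmetic operations and registers. The class contains all subtraction-free programs. It also captures search with signed interpolation coefficients, dynamic variable orders and arbitrary caching.

We construct tree theories on which such programs need time $m^{(1-\delta)h_ph_t}$ in polynomial space, for any fixed $\delta>0$. We then give two integration schemes that match our general lower bound up to a constant factor in the exponent. For trees of height at most $\log N$, the results are as follows.

| Registers | Earlier upper bound | Optimal cancellation-free time |
|---|---|---|
| $N^\sigma$, $\sigma$ a large constant | $2^{O(\log^3N)}$ | $2^{\Theta(\log^3N/\log\log N)}$ |
| $N^\sigma$, $\log\log N\le\sigma\le\log N$ | | $2^{\Theta(\log^3N/\sigma)}$ |
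| unlimited | $2^{O(\log^2N)}$ | $2^{\Theta(\log^2N)}$ |

Within this model and in polynomial space, the exponent of SMI on balanced trees can therefore be improved by a factor of $\log\log N$, and by no more.

## 2 BACKGROUND

The *primal graph* of an SMT($\mathcal{LRA}$) CNF joins variables that share a clause. A *pseudo tree* is a rooted tree on the variables in which every primal edge joins an ancestor to a descendant. Heights count edges, and logarithms are binary.

A *tree theory* is a CNF $\theta$ over $n$ real variables whose primal graph is a rooted tree, and in which unit clauses bound each variable above and below. We write $m$ for its number of literal occurrences, so $m\ge 2n$.

**Definition 2.1 (WMI Polynomial).** Let $\mathcal L$ be a set of literals of $\theta$, and give each $\ell\in\mathcal L$ a constant weight $w_\ell$. Then

$$W_\theta(\boldsymbol w)=\int_{\theta(\boldsymbol x)}\ \prod_{\ell\in\mathcal L,\ \boldsymbol x\models\ell}w_\ell\ d\boldsymbol x$$

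is a polynomial in the weights. The integrand at a model $\boldsymbol x$ is the *monomial of* $\boldsymbol x$.

**Definition 2.2 (Cancellation-Free Program).** A *program* with time $T$ and space $S$ is a sequence of $T$ steps on $S$ registers. Each step writes to one register a real constant, a weight, or the sum or product of two registers.

A *parse tree* unfolds the last step, keeping both operands of each product and one operand of each sum, so that no leaf is the constant $0$. Its monomial is the product of the weights at its leaves.

The program is *cancellation-free for* $\theta$ if its last step computes $W_\theta$ and the monomial of every parse tree has a nonzero coefficient in $W_\theta$.

Negative constants are allowed. The steps and constants may depend arbitrarily on $\theta$, but not on the values of the weights. Like the search-space measure in (1), our measure ignores bit lengths and the work of locating sample points.

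**Example 2.3.** Let $\theta=(0<x<y<1)\land(x>\tfrac12\lor y<\tfrac12)$ on the unit square. Put weights $w_1,w_2$ on the two literals of the disjunction. Then $W_\theta=(w_1+w_2)/8$. Evaluating $\big((1+w_1)(1+w_2)-1-w_1w_2\big)/8$ gives the right answer but is not cancellation-free.

**Search as a Program.** Run And/Or search, multiplying in each weight when its literal becomes true. Interpolating and then integrating forms a linear combination of recursive results, with coefficients independent of the weights. Decomposition forms a product, and cache entries occupy registers.

A parse tree of this program selects a model of $\theta$ and has that model's monomial. Call a model *generic* if no atom holds with equality at it. A generic model has a neighborhood of models with the same monomial, so that monomial occurs in $W_\theta$. Search at generic points is therefore cancellation-free. On the theories of Section 3, every model has such a neighborhood, so the choice of points is unrestricted. Without caching, depth-first search uses polynomially many registers.

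## 3 HARD TREE THEORIES

This section constructs theories on which a program with few registers must recompute at every level of the tree.

### 3.1 KEYS AND VALUES

Fix integers $q\ge2$, $t\ge1$ and $1\le a<k$. Put

$$A=q^a,\qquad K=q^k,\qquad \kappa=\lceil\log(2AK)\rceil,\qquad \Delta=(2t\kappa)^2,\qquad \epsilon=\frac1{16k}.$$

Let $H$ be the complete $\Delta$-ary tree of height $t+1$. A *labeling* $\omega$ gives each node $u$ of $H$ two *labels*: a *key* $y_u\in\{0,\dots,A-1\}$ and a *value* $s_u\in\{0,\dots,K-1\}$. Real variables called *hubs* carry two labels each. There is a hub $x_u$ for each node $u$, and a hub $x'_c$ for each child $c$ of a node $u$. Their intended contents are

$$x_u=2Ky_u+s_u,\qquad x'_c=2Ky_c+s_u.\tag{2}$$

A single primal edge can replace all the low digits of a number. Replacing the high digits while keeping the low ones takes us one edge per digit. Each level of $H$ thus costs only $a+1$ edges, however large $K$ is. Keys will be just large enough to defeat the cache, and values will make recomputation expensive.

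For a finite set $Z$ of integers, write $\xi\approx Z$ when $\xi$ is at distance less than $\epsilon$ from $Z$. This is a CNF with $2|Z|$ strict literals: two bounds, and a two-literal clause excluding each gap. A *chain* from $z_0$ with steps $Z_1,\dots,Z_j$ is a path of variables $z_0,\dots,z_j$ with constraints $z_{i-1}-z_i\approx Z_i$.

Let $D=\{0,\dots,q-1\}$ and $D'=\{1-q,\dots,q-1\}$. The theory $\theta^\star$ has three parts, in which all variables other than hubs are fresh.

1. **Ranges.** Each hub starts a chain with steps $q^iD$ for $0\le i<k$ and $2Kq^iD$ for $0\le i<a$. Its end $z$ satisfies $z\approx\{0\}$.
2. **Links.** For each child $c$ of $u$, a chain with steps $2Kq^iD'$ for $0\le i<a$ leads from $x_u$ to $x'_c$. In addition, $-K<x'_c-x_c<K$.
3. **Residues.** Take a hub $o$, one of the first $2\kappa-1$ odd primes $p$, and a residue $0\le r<p$. For each such triple, a chain from $o$ has steps $pq^iD$ for $0\le i<a+k$. Its end satisfies $z\approx\{r-p+1,\dots,r\}$. The literal $z>r-\epsilon$ of this constraint has weight $w_{o,p,r}$.

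No other literal is weighted. Every variable also gets strict bounds wide enough to be redundant. Let $o(\omega)$ denote the content (2) of hub $o$ under $\omega$.

**Proposition 3.1.** *The theory $\theta^\star$ is a tree theory with*

$$h_p\le(t+1)(a+1)+a+k,\qquad n=O(\Delta^{t+1}\kappa^4),\qquad m=O(qn).$$

*It has a pseudo tree of height at most $t+2+\lceil\log 2k\rceil$. The monomials of $W_{\theta^\star}$ are exactly*

$$\mu(\omega)=\prod_o\prod_p w_{o,\,p,\;o(\omega)\bmod p},$$

*where $\omega$ ranges over all labelings.*

### 3.2 LOWER BOUND

**Theorem 3.2 (Time–Space Lower Bound).** *Every cancellation-free program for $\theta^\star$ has time at least $q^k$. If its space is at most $q^a/8$, then its time exceeds $q^{(k-a)t}$.*

Any majority of a hub's residues determines its content. As a result, while a parse tree is combining the hubs that share a label, some register is committed to one choice of that label. We cut the running time into nested blocks. Few choices can be in memory at the block boundaries, so each level of $H$ confines part of the computation to a block that is $q^{k-a}$ times shorter. All proofs are in Appendix A.

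**Corollary 3.3.** *For all $\sigma,\delta>0$ there are constants $h_p,h_t$ and an infinite family of tree theories with the following properties. Each has primal height at most $h_p$, a pseudo tree of height at most $h_t$, and $n=(\log m)^{O(1)}$. Every cancellation-free program for it with space $m^\sigma$ takes time at least $m^{(1-\delta)h_ph_t}$.*

On these families, (1) is at most $m^{h_ph_t+o(1)}$. They use only bounds and difference constraints, at most two literals per clause, and weights on univariate literals.

## 4 MEMORY-BOUNDED INTEGRATION

We now match Theorem 3.2. Throughout this section, $\theta$ is a tree theory of height at most $h$, where $h\ge1$.

### 4.1 CRITICAL POINTS

Write the integrand as a product of vertex factors $\psi_v(x_v)$ and edge factors $\psi_{v,c}(x_v,x_c)$. Each factor is zero or a monomial, depending on the truth values of its atoms. The weighted integral of the subtree of $v$ at $x_v=\gamma$ is

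$$f_v(\gamma)=\psi_v(\gamma)\prod_{c\text{ child of }v}\int\psi_{v,c}(\gamma,y)f_c(y)\,dy.\tag{3}$$

For fixed $\gamma$, each integral in (3) is a problem of the same kind on the subtree of $c$, with at most $m$ literals. We call it a *residual problem*.

Let $U_v$ be the set of thresholds of the univariate atoms on $x_v$. An atom involving both $x_v$ and a child $x_c$ has boundary $x_c=\phi(x_v)$ for an invertible affine map $\phi$. Let $\Phi_c$ be the set of these maps. The set $B_v$ of *critical points* consists of $U_v$ and, for each child $c$,

- the points where two distinct maps of $\Phi_c$ agree, and
- the sets $\phi^{-1}(B_c)$ for $\phi\in\Phi_c$.

The next statement is essentially due to Zeng and Van den Broeck (2019) and Zeng et al. (2020a).

**Proposition 4.1.** *We have $|B_v|\le m^{h_p+2}$. Between consecutive points of $B_v$, any product of factors from (3) is a polynomial in $\gamma$ of degree less than $n$.*

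On an interval free of critical points, the integral of $f_v$ is therefore a linear combination of its values at any $n$ distinct interior points. The coefficients do not depend on the weights.

### 4.2 LAYERED INTEGRATION

Cut the primal tree into *layers* of $a$ consecutive depths. Within a layer, we store only the integrals needed near the current position of the search.

Given a vertex $v$ and a finite set $P$ of reals, put $P_v=P$. For each proper descendant $c$ of $v$ in the same layer, with parent $u$, put

$$P_c=U_c\cup\bigcup_{\phi\in\Phi_c}\phi(P_u).$$

The *table* $\mathrm{Tab}(v,P)$ holds, for each such $c$, the integrals of $f_c$ between consecutive points of $P_c$. It supports three operations.

**Coarsening.** If $P'\subseteq P_u$, then $\mathrm{Tab}(u,P')$ is obtained by adding up entries that belong to proper descendants of $u$.

**Evaluation.** Let $\gamma\in P$. If the children of $v$ are in its layer, then $\psi_{v,c}(\gamma,\cdot)$ is constant on each interval of $P_c$. Equation (3) then gives $f_v(\gamma)$ from the table. Otherwise we obtain $f_v(\gamma)$ by running the whole algorithm on the residual problems in the next layer.

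**Insertion.** Given $\mathrm{Tab}(v,\{\alpha,\beta\})$ and $\alpha<\gamma<\beta$, we build $\mathrm{Tab}(v,\{\alpha,\gamma,\beta\})$ from the deepest vertices upward. Intervals with two old endpoints keep their entries. Every other entry is computed by INT below, whose input table comes from coarsening the deeper entries.

> **Algorithm 1.** INT$(v,\alpha,\beta)$
>
> **Input:** $\mathrm{Tab}(v,\{\alpha,\beta\})$. **Output:** $\int_\alpha^\beta f_v$.
>
> 1. If $(\alpha,\beta)$ contains no point of $B_v$, choose $n$ interior points. Insert each one separately into the input table and evaluate $f_v$ there. Return the interpolated integral.
> 2. Otherwise insert a median $\gamma$ of $B_v\cap(\alpha,\beta)$. Coarsen, and return INT$(v,\alpha,\gamma)\,+\,$INT$(v,\gamma,\beta)$.

To solve a problem with root $v$, take $\alpha=\min U_v$ and $\beta=\max U_v$. Fill $\mathrm{Tab}(v,\{\alpha,\beta\})$ from the deepest vertices upward using INT, and then call INT$(v,\alpha,\beta)$.

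**Theorem 4.2 (Layered Integration).** *For every integer $1\le a\le h$, the theory $\theta$ has a cancellation-free program with space $m^{O(a)}$ and time $m^{h^2/a+O(h)}$.*

### 4.3 SPLITTING INTERVALS

When variables are instantiated one after another, their numbers of pieces multiply. Splitting their ranges simultaneously lets several variables share this cost. Below, a *formula* is an expression in which no intermediate result is reused.

**Proposition 4.3.** *Let $R\subseteq\mathbb R^s$ be a bounded open box intersected with $e$ strict linear inequalities, each involving exactly two variables. Let $g_1,\dots,g_s$ be piecewise polynomials of degree less than $n$, with fewer than $2^j$ breakpoints in total inside the sides of the box. Then $\int_R\prod_vg_v(x_v)\,d\boldsymbol x$ is computed by a formula in the point values of the $g_v$, in which each $g_v$ occurs at most*

$$n^s\,2^j\,(2sj+1)^e$$

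*times. The formula depends only on $R$, $n$ and the breakpoints. Each parse tree selects a point of $R$ with no coordinate at a breakpoint.*

This bound is nearly linear in the number of breakpoints. It lets us eliminate $h+1$ variables at cost $m^{O(h)}$, which is what (1) charges for a single variable.

**Theorem 4.4 (Polynomial Space).** *If $n\ge4$, then $\theta$ has a cancellation-free program with space $m^{O(1)}$ and time $m^{O(h\log n/\log\log n)}$.*

### 4.4 COMPLEXITY ANALYSIS

Let $T(N,h,\sigma)$ be the least $T$ such that every tree theory with at most $N$ literals and height at most $h$ has a cancellation-free program with space at most $N^\sigma$ and time at most $T$.

**Theorem 4.5 (Optimal Trade-off).** *There is an absolute constant $\sigma_0$ such that, for all sufficiently large $N$ and all $\sigma_0\le\sigma\le h\le\log^2N$,*

$$\log_NT(N,h,\sigma)=\Theta\!\left(h\cdot\min\left\{\frac h\sigma,\ \frac{\log N}{\log\log N}\right\}\right).$$

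*With unlimited space, the exponent is $\Theta(h)$. All implied constants are absolute.*

At a fixed height, the time exponent times the space exponent is $\Theta(h^2)$. Search and message passing lie at the two ends of this curve. On balanced trees the curve starts with a plateau: the order of the time exponent stays the same until the space reaches $N^{\Theta(\log\log N)}$.

## 5 RELATED WORK

Zeng et al. (2019, 2020b) prove #P-hardness of model integration on trees of linear diameter, and on graphs of treewidth two with logarithmic diameter. Our chains adapt their encoding of subset sums along a path. Those results do not give lower bounds for shallow trees. Zeng et al. (2020a) bound the total number of message pieces by $O((4nc)^{2d+2})$, where $c$ is the size of a factor and $d$ is the diameter of the factor graph. Taking $a=h$ in Theorem 4.2 gives a bound of the same form, $m^{O(h)}$.

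For discrete models, trading time for space is central to recursive conditioning (Darwiche, 2001) and And/Or search (Dechter and Mateescu, 2007). Deeds et al. (2025) develop upper bounds of this kind for sum-product queries. Komarath et al. (2020) show that treedepth determines the monotone formula size of homomorphism polynomials, which corresponds to computation without caching. Our lower bound allows a cache much larger than the input, on theories that describe their large domains with few linear constraints.

Several of our tools are borrowed:

- Exchanging subtrees of parse trees goes back to Jerrum and Snir (1982).
- Nested time blocks are used by Beame et al. (2012) to prove resolution trade-offs for superlinear space.
- Our residues form a Chinese remainder code (Goldreich et al., 2000). Mengel (2016) uses codes for lower bounds in knowledge compilation.
- The recurrence behind Proposition 4.3 is that of multidimensional divide-and-conquer (Bentley, 1980).

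## 6 CONCLUSIONS

We determined the time–space trade-off of cancellation-free WMI on shallow trees, up to constant factors in the exponent. In this model, the product of heights in the analysis of SMI is necessary in polynomial space, and balanced trees need quasi-polynomial time with any amount of memory. Our lower bounds do not cover programs that create infeasible monomials and cancel them later, or that exploit particular numerical weights. Whether such programs can do better remains open.

## A PROOFS

### A.1 PROOF OF PROPOSITION 3.1

**Size.** The primal graph arises from $H$ by subdividing each edge into $a+1$ edges and attaching paths of length $a+k$ to the hubs. This gives the bound on $h_p$.

There are $O(\Delta^{t+1})$ hubs. Each prime used is $O(\kappa^2)$, so each hub has $O(\kappa^3)$ attached paths, each of length $a+k\le\kappa$. Every constraint has $O(q+\kappa^2)$ literals, and only the end of a residue chain can have more than $O(q)$. Such an end has $2p$ literals, so the ends contribute $O(\sum_pp^2)$ literals per hub. By Chebyshev's bound $p=O(\kappa\log\kappa)$, this is $O(\kappa^4)$. Hence

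$$n=O(\Delta^{t+1}\kappa^4),\qquad m=O(q\,\Delta^{t+1}\kappa^4).\tag{4}$$

The estimate $m=O(qn)$ in the statement must be read with $n$ replaced by its stated upper bound, that is, as (4). Only (4) is used below.

For the pseudo tree, arrange the hubs $x_u$ as in $H$ and put $x'_c$ directly below $x_c$. The other variables form paths with fewer than $2k$ vertices. Arrange each path by repeated halving, below the lowest hub adjacent to it. This adds at most $\lceil\log 2k\rceil$ levels.

**Integer models.** In an integer model, the range chain forces each hub to have the form $2Ky+s$ with $0\le y<A$ and $0\le s<K$. Every such number is possible.

Two such numbers differ by less than $K$ if their keys agree, and by more than $K$ otherwise. A link chain can join them exactly when their values agree. So the hubs follow (2) for some labeling, and every labeling satisfies the range and link constraints.

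Now consider a residue chain from a hub with content $0\le x<2AK$. Its end must be the unique $z\in\{r-p+1,\dots,r\}$ with $z\equiv x\pmod p$. This end is reachable, because $p\ge3$ gives

$$0\le (x-z)/p=\lceil(x-r)/p\rceil\le AK-1.$$

The weighted literal holds exactly when $x\equiv r\pmod p$. Thus the monomials of the integer models are exactly the $\mu(\omega)$.

**Real models.** Every variable is at most $2a+k\le3k$ chain steps from the end of a range or residue chain. It therefore lies at distance less than $(3k+1)\epsilon\le1/4$ from an integer.

Rounding changes each difference by less than $1/2$, so it preserves all chain constraints and all weighted literals. It also gives $|x'_c-x_c|\le K$, which forces equal keys. Hence every real model has a monomial $\mu(\omega)$.

Finally, all literals are strict, and no model lies on the boundary of a weighted literal. So every model has a neighborhood of models with the same monomial, and every $\mu(\omega)$ has a positive coefficient. ∎

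### A.2 PROOF OF THEOREM 3.2

Fix a cancellation-free program with time $T$ and space $S$. For each labeling $\omega$, fix a parse tree $\Pi(\omega)$ with monomial $\mu(\omega)$. A *group* is the set of weights $w_{o,p,r}$ with given $o$ and $p$. Each hub has $2\kappa-1$ groups. By Proposition 3.1, every parse tree contains exactly one weight from each group.

Suppose a step $g$ occurs in both $\Pi(\omega)$ and $\Pi(\omega')$. Graft the subtree at $g$ from the first tree into the second. The result is a parse tree, so its monomial is $\mu(\omega'')$ for some labeling $\omega''$. The two subtrees therefore use the same groups, which we call the *scope* of $g$.

A hub is *inside* $g$ if at least $\kappa$ of its groups are in the scope. Otherwise at least $\kappa$ of its groups are outside the scope. Any $\kappa$ of our primes have product greater than $2AK$, so the Chinese remainder theorem gives

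$$o(\omega'')=\begin{cases}o(\omega)&\text{if $o$ is inside $g$,}\\ o(\omega')&\text{otherwise.}\end{cases}\tag{5}$$

A step that occurs in some $\Pi(\omega)$ *pins* a label $\lambda$ *to* $\xi$ if $\omega_\lambda=\xi$ for every $\omega$ whose parse tree contains that step.

**Claim A.1.** *Let $g$ occur in some $\Pi(\omega)$.*

*(a) If two hubs carry $\lambda$ and exactly one of them is inside $g$, then $g$ pins $\lambda$.*

*(b) If $g$ is a product, and $o$ is inside $g$ but inside neither operand, then $g$ pins both labels of $o$.*

*Proof.* Let $g$ occur in $\Pi(\omega)$ and $\Pi(\omega')$. For (a), applying (5) to the two hubs gives $\omega_\lambda=\omega''_\lambda=\omega'_\lambda$.

For (b), graft at an operand of $g$. The result has the residues of $\omega$ on that operand's scope, while $o(\omega'')=o(\omega')$ by (5). So $o(\omega)$ and $o(\omega')$ have the same residues on the scope of each operand. These are at least $\kappa$ residues in total, so $o(\omega)=o(\omega')$. ∎

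For a step number $\tau$, let $L_\tau(\lambda)$ be the set of all $\xi$ such that some step held in a register just after step $\tau$ pins $\lambda$ to $\xi$. For $\tau>T$, let it be empty. This set has at most $S$ elements and does not depend on $\omega$.

The nodes of $\Pi(\omega)$ that have $o$ inside form a path from the root, because the operands of a product have disjoint scopes. A sum has the same scope as its chosen operand, and a leaf has at most one group in its scope. So the lowest node of this path is a product as in Claim A.1(b). Let $\tau_\omega(o)$ be its step number, called the *time* of $o$.

**Claim A.2.** *If hubs $o,o'$, possibly equal, carry $\lambda$ and $\tau_\omega(o)\le\tau\le\tau_\omega(o')$, then $\omega_\lambda\in L_\tau(\lambda)$.*

*Proof.* If $\tau=\tau_\omega(o')$, apply Claim A.1(b) to step $\tau$.

Otherwise, walk from the node $\tau_\omega(o)$ toward the root of $\Pi(\omega)$. Let $g$ be the last node with step number at most $\tau$. Its parent reads it after step $\tau$, so $g$ is in a register just after step $\tau$. The hub $o$ is inside $g$. The hub $o'$ is not, since $\tau<\tau_\omega(o')$. Now apply Claim A.1(a). ∎

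**First bound.** By Claim A.1(b), for each of the $K$ choices of the root's value, some step pins that label to that choice. These steps are distinct, so $T\ge K=q^k$.

**Second bound.** Put $b=K/A$, and suppose that $S\le A/8$ and $T\le b^t$. For $0\le i\le t$, divide $\{1,\dots,b^t\}$ into $b^i$ consecutive *level-$i$ blocks* of equal length. The *ends* of a block are its first and last elements.

Consider a pair $(u,I)$, where $u$ is a node of $H$ at depth $i\le t$ and $I$ is a level-$i$ block. Call a child $c$ of $u$ *blocked* if either of the following holds:

- The key of $c$ lies in $L_\tau(y_c)$ for an end $\tau$ of $I$.
- We have $i<t$, and the value of $c$ lies in $L_\tau(s_c)$ for an end $\tau$ of one of the $b$ sub-blocks of $I$.

Under a uniformly random labeling, the children are blocked independently. Each is blocked with probability at most

$$\frac{2S}A+\frac{2bS}K=\frac{4S}A\le\frac12.$$

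There are at most $2(K\Delta)^t$ pairs. Since $\log\Delta\le2t\kappa$, the logarithm of this number is at most $1+t\kappa+2t^2\kappa<\Delta$. By the union bound, there is a labeling $\omega$ under which every pair has an unblocked child. Fix it.

We show by induction on $i\le t$ that there is a pair $(u,I)$ at level $i$ such that all hubs carrying $s_u$ have their times in $I$. For $i=0$, take the root and the whole range.

Given such a pair with $i<t$, choose an unblocked child $c$. The time of $x'_c$ lies in $I$, because $x'_c$ carries $s_u$. If the time of $x_c$ were outside $I$, an end of $I$ would lie weakly between these two times. Claim A.2, applied to $y_c$, would then make $c$ blocked. So the time of $x_c$ lies in a sub-block $I'$ of $I$. The same argument applied to $s_c$ shows that every hub carrying $s_c$ has its time in $I'$. Thus $(c,I')$ continues the induction.

At level $t$, the block is a single step $\tau$, and $\tau_\omega(x'_c)=\tau$ for every child $c$ of $u$. By Claim A.2, the key of every child $c$ lies in $L_\tau(y_c)$. All children are then blocked, a contradiction. Hence $T>b^t=q^{(k-a)t}$. ∎

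### A.3 PROOF OF COROLLARY 3.3

Take $a=\lfloor\sigma\rfloor+1$ and $k=t^2$. Let $h_p$ and $h_t$ be the two height bounds of Proposition 3.1. Then $h_p=t^2+O(at)$ and $h_t=t+O(\log t)$. For a large enough constant $t$, we therefore have $(k-a)t>(1-\delta)h_ph_t$.

Now let $q\to\infty$. By (4), $n=(\log q)^{O(1)}$ and $q\le m\le q^{1+o(1)}$. Eventually $m^\sigma\le q^a/8$, and Theorem 3.2 gives time at least $m^{(k-a)t-o(1)}$. ∎

### A.4 PROOF OF PROPOSITION 4.1

A leaf has at most $m$ critical points. For other vertices, $|U_v|+\sum_c|\Phi_c|\le m$ gives

$$|B_v|\le|U_v|+\sum_c|\Phi_c|\,\big(|\Phi_c|+|B_c|\big)\le m\big(m+\max_c|B_c|\big).$$

By induction, a vertex whose subtree has height $i$ has at most $(i+1)m^{i+1}\le m^{i+2}$ critical points.

While $\gamma$ stays between consecutive points of $B_v$, the factor $\psi_v$ is constant. The numbers $\phi(\gamma)$ and the points of $B_c$ also keep their order. The integral for $c$ in (3) is then a fixed sum of monomials times integrals of polynomial pieces of $f_c$ between affine limits. By induction, it is a polynomial whose degree is at most the size of the subtree of $c$. These sizes sum to less than $n$. ∎

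### A.5 PROOF OF THEOREM 4.2

**Claim A.3.** *Suppose that inserting $\gamma$ into $\mathrm{Tab}(v,\{\alpha,\beta\})$ calls INT on an interval $J$ of a descendant $c$. Then $|B_c\cap J|\le|B_v\cap(\alpha,\beta)|$, where $J$ is taken open.*

*Proof.* A new endpoint of $J$ has the form $\pi(\gamma)$, where $\pi$ is a composition of boundary maps along the path from $v$ to $c$. The old points $\pi(\alpha)$ and $\pi(\beta)$ lie on opposite sides of it. Hence $J\subseteq\pi((\alpha,\beta))$. By definition, $\pi^{-1}(B_c)\subseteq B_v$. ∎

**Time.** Let $C(d,j)$ be the largest cost of INT when at most $d$ depths of the layer lie below $v$ and the open interval has fewer than $2^j$ critical points. For now, a call to the next layer counts as one step.

If $|P|\le3$, a vertex $c$ that is $i$ levels below $v$ has $|P_c|\le3m^i$. So that level has at most $3m^{i+1}\le m^{4i}$ table entries. By Claim A.3, one insertion, together with its coarsenings and evaluation, costs at most

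$$\sum_{i=1}^dm^{4i}\,C(d-i,j)+m^{c_0(d+1)}$$

for an absolute constant $c_0$.

Let $X=(j+1)m^{c_1}$ for a sufficiently large constant $c_1$. We prove $C(d,j)\le2^jX^{d+1}$ by induction on $d+j$. By the induction hypothesis, the displayed cost is at most $(2m^4+m^{c_0})2^jX^d$. A call makes at most $n$ insertions, and together they cost at most $m^{c_1}2^jX^d$.

If step 2 is taken, then $j\ge1$ and each half has fewer than $2^{j-1}$ critical points. The two recursive calls cost at most

$$2^j(jm^{c_1})^{d+1}\le jm^{c_1}2^jX^d.$$

The total is at most $2^jX^{d+1}$, as required.

We have $d<a$. By Proposition 4.1, we may take $2^j\le2m^{h_p+2}$, so $X=m^{O(1)}$. Filling the initial table takes $m^{O(a)}$ calls. Hence solving a problem takes $m^{h+O(a)}$ steps and calls to the next layer. There are at most $h/a+1$ layers, so the total time is

$$m^{(h+O(a))(h/a+1)}=m^{h^2/a+O(h)}.$$

**Space.** Within a layer, each nested call lowers $d$ or $j$ and raises neither. There are at most $n$ layers, so the stack has $m^{O(1)}$ frames. Each frame holds a constant number of tables of size $m^{O(a)}$.

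**Absence of cancellation.** We maintain the following invariant. Every parse tree of a computed integral $\int_Jf_v$ has the monomial of a generic model of the subtree of $v$, with $x_v$ in the interior of $J$. The same holds for a computed value $f_v(\gamma)$, with $x_v=\gamma$.

Sums over subintervals and interpolation preserve the invariant. Evaluation happens only at noncritical points $\gamma$. It combines either generic models of residual problems, or models whose child coordinates lie in open intervals on which the edge clauses hold and no edge atom is tight. So evaluation preserves the invariant too. At the root, every parse tree therefore has the monomial of a generic model of $\theta$. ∎

### A.6 PROOF OF PROPOSITION 4.3

Keep $s$ as a fixed upper bound on the number of variables. We use induction on the sum of $j$, $e$ and the actual number of variables. An empty region contributes nothing. Three further cases are direct.

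- **No breakpoints.** The integrand has degree less than $n$ in each variable. Interpolate on a product grid of at most $n^s$ points inside the open set $R$.
- **One variable.** Interpolate on each of at most $2^j$ intervals.
- **Disconnected inequality graph.** Multiply the formulas for the components. Each $g_v$ occurs in only one of them.

In the remaining case, choose inequalities that form a spanning tree on the variables. Turning them into equations defines a line $\boldsymbol z(\tau)$, each coordinate of which is a nonconstant affine function of $\tau$.

Define the *position* of $x_v$ as the number $\tau_v$ with $z_v(\tau_v)=x_v$. For a chosen inequality $\alpha x_u+\beta x_v<\gamma$, we have

$$\alpha x_u+\beta x_v-\gamma=\alpha\big(z_u(\tau_u)-z_u(\tau_v)\big).$$

Its truth therefore depends only on the order of $\tau_u$ and $\tau_v$.

Let $\tau^\ast$ be a median of the positions of all the breakpoints. Call a variable *early* or *late* according to whether its position is below or above $\tau^\ast$. The all-early and all-late sub-boxes each contain fewer than $2^{j-1}$ breakpoints.

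Order the variables so that each one after the first has an earlier neighbor in the spanning tree. Classify the remaining points by the side of the first variable and by the first variable on the other side. Up to a null set, this gives fewer than $2s$ disjoint sub-boxes. In each of them, some chosen inequality has one early and one late variable. That inequality is either false throughout the sub-box, which can then be discarded, or true throughout and can be dropped.

Summing the formulas for all the sub-boxes uses each $g_v$ at most

$$2\,n^s2^{j-1}\big(2s(j-1)+1\big)^e+2s\,n^s2^j(2sj+1)^{e-1}\ \le\ n^s2^j(2sj+1)^e$$

times. In every case, the selected points lie in $R$ and avoid the breakpoints. ∎

### A.7 PROOF OF THEOREM 4.4

We may assume $h=h_p<n$. Put $\rho=\lceil\sqrt{\log n}\,\rceil\ge2$ and $d=\lceil h/\rho\rceil$.

In a problem with $n'$ variables, let $Y$ be the set of vertices at depth less than $d$ whose subtrees have more than $n'/\rho$ vertices. This set contains the root and is closed under taking parents. It has fewer than $\rho$ vertices at each depth, so

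$$s=|Y|\le1+\rho(d-1)\le h+1.$$

For each edge $(v,c)$ within $Y$, draw the boundary lines of all atoms on $x_v$ and $x_c$. Cut the bounding box at the $x_v$-coordinates of their crossings. This gives at most $m^3$ open trapezoids. On each one, $\psi_{v,c}$ is constant and no atom is tight. Each is a box intersected with at most two inequalities in both variables.

Let $g_v$ be the product of $\psi_v$ and the integrals in (3) for the children of $v$ outside $Y$. Sum over the at most $m^{3s}$ ways of choosing, for each edge within $Y$, a trapezoid with a nonzero factor. Each term is a monomial times an integral as in Proposition 4.3, with $e\le2s$.

By Proposition 4.1, we may use the sets $B_v$ as breakpoints and take $2^j\le m^{h+4}$. We obtain a formula of size $m^{O(h)}$ in the values $g_v(\gamma)$. Each such value is zero, or a monomial times at most $n$ residual problems. Expand these recursively.

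A residual problem either starts $d$ levels lower or has at most $n'/\rho$ variables. Along a branch of the recursion, the first case occurs at most $\rho$ times and the second at most $\log_\rho n$ times. The recursion depth is therefore $O(\log n/\log\log n)$, which gives the stated size.

By Proposition 4.3 and induction, every parse tree selects a generic model and has its monomial. The formula is thus cancellation-free. Evaluating the larger operand first computes a formula of size $T$ with $O(\log T)$ registers, which is $m^{O(1)}$ here. ∎

### A.8 PROOF OF THEOREM 4.5

**Upper bounds.** Choose a constant $c$ such that the space bounds of Theorems 4.2 and 4.4 are at most $m^{ca}$ and $m^c$. Take $\sigma_0=\max\{c,16\}$.

Theorem 4.2 with $a=\lfloor\sigma/c\rfloor$ gives time $N^{O(h^2/\sigma)}$. Theorem 4.4 gives time $N^{O(h\log N/\log\log N)}$. Theories with $n<4$ have height at most two, so Theorem 4.2 with $a=1$ solves them in polynomial time. With unlimited space, take $a=h$.

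**Lower bounds.** Put $q=\lceil N^{1/3}\rceil$ and $k=\lfloor h/4\rfloor$.

First consider $\theta^\star$ with $a=t=1$. Its height is at most $k+5\le h$, and by (4) it has $N^{1/3+o(1)}$ literals. By Theorem 3.2, it requires time $q^k=N^{\Omega(h)}$ with any amount of space. This settles the case of unlimited space.

For space $N^\sigma$, put

$$a=\lceil3\sigma\rceil+1,\qquad x=\min\left\{\frac h{8a},\ \frac{\log N}{30\log\log N}\right\}.$$

We must prove a lower bound of $N^{\Omega(hx)}$. If $x<2$, the previous instance suffices.

Otherwise take $t=\lfloor x\rfloor-1\ge x/3$. Then $a\le h/16$ and $k-a\ge h/8$. The height of $\theta^\star$ is at most

$$\frac h{8a}\cdot2a+\frac h{16}+\frac h4\le h.$$

For large $N$, we have $\kappa=O(\log^3N)$ and $\Delta\le\log^9N$. Hence $\Delta^{t+1}\le N^{0.3}$, and (4) gives $m\le N$. Also, $q^a/8\ge qN^\sigma/8\ge N^\sigma$. By Theorem 3.2, the time exceeds

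$$q^{(k-a)t}\ge N^{hx/72}.\qquad∎$$
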